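# Quantum Entanglement in the Modified Haldane–Shastry Model: Long-Range Order Excludes a Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Li and Das Sarma proposed the modified Haldane–Shastry ring as a model whose ground state has power-law entanglement and can nevertheless be learned by a restricted Boltzmann machine. They left the scaling unproved. We prove that if the ground state of $N$ spins ($N$ even) has long-range order in the easy plane, then the entanglement entropy of every arc is at most a fixed power of $\log N$. The state is then approximated by a matrix product state of quasi-polynomial bond dimension. No spectral gap is assumed. The theorem covers a one-parameter family of inverse-square couplings containing the original model. We prove the order when the couplings are sufficiently softened at short distances, so the result is unconditional there. For the original couplings the order remains a hypothesis; without it we prove the bound $O(N^{1/2}\log^{3/2}N)$.

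## I. Introduction

Entanglement decides whether a spin chain has a compact description as a matrix product state (MPS). Neural-network states need not share this limitation. Deng, Li and Das Sarma [1] showed that a restricted Boltzmann machine (RBM) with few long-range connections can have volume-law entanglement. Their physical example of the resulting advantage was a spin-1/2 ring with inverse-square XXZ couplings. They fitted its half-ring entropy to $2.473N^{0.106}-2.033$, trained an RBM on its ground state, and noted that a proof of the scaling appeared very difficult.

Earlier rigorous methods do not decide the question. The area laws of Refs. [2,3] require a gap, and Ref. [3] also requires decay faster than the inverse square. Recent bounds [4] concern collective and fully connected interactions. Thermodynamic arguments [5,6] need information about the low-temperature entropy, and yield powers of the system size when that entropy vanishes as a power of temperature. Field theory and numerics predict broken $U(1)$ symmetry in long-range easy-plane chains [7], and spin-wave theory then predicts logarithmic entanglement [8]. A proof must exclude low-energy degrees of freedom that spin-wave theory misses.

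In this paper we prove that long-range order implies polylogarithmic entanglement for arcs (Theorem 1). We establish the order for softened inverse-square couplings (Theorem 2). For the original model, Theorem 1 says that the proposed power law is incompatible with the expected order. Without assuming order, we show that its exponent cannot exceed $1/2$ (Theorem 3).

The proof has three steps.

1. Couplings of range at least $\rho$ can be traded for their mean field, at polylogarithmic cost, in a region of width about $\rho$ and imaginary duration about $\sqrt\rho$.
2. That field destroys all correlations within the same duration. The Lee–Yang gap bounds of Refs. [9,10] are linear in the field and would require duration $\rho$. We obtain the square root by showing that long jumps make world lines diffusive in time.
3. Making the trade at every scale near the cut almost disentangles the state. The true ground state is then recovered by a Taylor expansion of polylogarithmic order.

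## II. Long-range model and quantum entanglement: concepts and notations

Let $N$ be even, and let $X_x,Y_x,Z_x$ be the Pauli matrices at $x\in\mathbb Z_N$. Put $k_s(x,y)=\sum_{n\in\mathbb Z}e^{-s|x-y+nN|}$. For $a\ge0$ define

$$H=\sum_{x<y}J(x,y)\,v_{xy},\qquad v_{xy}=-X_xX_y-Y_xY_y+Z_xZ_y,$$

$$J(x,y)=\sum_{n\in\mathbb Z}\frac1{(|x-y+nN|+a)^2}=\int_0^\infty se^{-as}k_s(x,y)\,ds .$$

At $a=0$, $J$ is the inverse square of the chord distance, and $H$ is the model of Ref. [1].

We write $E(G)$ for the ground energy of $G$, and $E=E(H)$. For a Pauli component $\sigma$ we write $\sigma(f)=\sum_xf_x\sigma_x$ and $\sigma(B)=\sigma(1_B)$. The averages of $X,Y,Z$ over the ring are $M_1,M_2,M_3$. The Rényi entropy of a region $A$ is $S^A_\alpha$, and $S_1^A$ is the von Neumann entropy.

*Theorem 1.*—Fix $a\ge0$ and $\nu>0$, and let $N\ge N_0(a,\nu)$ be even. Let $\psi$ be a ground state of $H$ with

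$$\langle\psi|M_1^2+M_2^2|\psi\rangle\ge\nu. \tag{1}$$

For every arc $A$, $\psi$ is within distance $1/N$ of a vector of Schmidt rank at most $\exp(\log^{256}N)$, and

$$S_\alpha^A\le\log^{256}N\qquad\text{for all }\alpha\ge1 .$$

We have not optimized the exponent. By the truncation bound of Ref. [11], $\psi$ is within $O(N^{-1/2})$ of an MPS of bond dimension $\exp(\log^{256}N)$.

Below, $N$ is large and the positive constants $c,C$ depend only on $a,\nu$. We set $\Lambda=\lceil\log^3N\rceil$ and call a quantity *negligible* if it is $O(e^{-c\Lambda})$.

For a positive semidefinite kernel $K$ and $0<m\le2$, let $W[K]=W^+-W^-$, where

$$W^+=\tfrac12\sum_{x,y}K(x,y)\big[(X_x-m)(X_y-m)+Y_xY_y\big],\qquad W^-=\tfrac12\sum_{x,y}K(x,y)Z_xZ_y .$$

Both operators are nonnegative. Up to a constant, adding $W[K]$ to $H$ replaces $J$ by $J-K$ and adds $-\sum_xh_xX_x$, with $h_x=m\sum_yK(x,y)$.

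For $\Lambda\le\rho\le N/4$, the *field model* is

$$H_\rho=H+W\Big[\int_0^{1/\rho}se^{-as}k_s\,ds\Big].$$

Its field is $h\asymp m/\rho$. Its coupling at distance $r$ is at most $Cr^{-2}e^{-r/(2\rho)}$, and at least $cr^{-2}$ for $r\le2\rho$. Its ground state is unique by the Perron–Frobenius theorem, and we put $\mu=\langle X_x\rangle$ in that state.

We use two standard tools.

**Stability.** Associate a polynomial with a tensor by giving an output leg in the $Z$-basis state $n\in\{0,1\}$ the factor $z^n$, and an input leg the factor $z^{1-n}$. Each leg has its own variable. The tensor is *stable* if the polynomial has no zero with all variables in the open upper half-plane.

Let $P=|+\rangle\langle+|$ and $\Pi=(|01\rangle+|10\rangle)(\langle01|+\langle10|)$, so that $X=2P-1$ and $v=1-2\Pi$. The tensors $|+\rangle$, $1+\theta P$, $1+\theta\Pi$ and $e^{-sY}$ are stable for $\theta\ge0$ and $\operatorname{Re}s\ge0$. For $1+\theta\Pi$, the polynomial is a quadratic form with nonnegative coefficients and one positive eigenvalue [12].

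The Lee–Yang contraction lemma says that contractions of stable tensors are stable or zero. They are nonzero if every contracted wire carries $e^{-sY}$ with $\operatorname{Re}s>0$. Nonzero limits of stable tensors are stable. See Ref. [13], or Lemma 1 and Corollary 1 of Ref. [14] after a Cayley transform. We also need the following facts.

- If the polynomial $T$ of a stable tensor has nonnegative coefficients, then $\partial_i\partial_j\log T(e^u)\le0$ for real $u$ and $i\ne j$. This is the Rayleigh inequality [15].
- If $G=\sum J'_{xy}v_{xy}$ with $J'\ge0$, then $\operatorname{Tr}e^{-\beta(G-uM_1)}$ is even in $u$ and has only imaginary zeros [13]. By Hadamard factorization, $E(G)-E(G-\sqrt s\,M_1)$ is a Bernstein function of $s$. Such functions are concave, analytic for $s>0$, and closed under finite pointwise limits. In particular, $\mu/h$ is nonincreasing in $h$.

**Gaussian domination** [16–18]. Let $G$ be $H$ or $H_\rho$, with couplings $J'$, and put $\varepsilon(k)=\hat J'(0)-\hat J'(k)$. Then

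$$\operatorname{Tr}e^{-\beta[G-\sigma(f)]}\le e^{\beta\chi(f)}\operatorname{Tr}e^{-\beta G},\qquad\text{and hence}\qquad G-\sigma(f)\ge E(G)-\chi(f), \tag{2}$$

in two cases:

- $\sigma=X,Y$ and $\sum f=0$, with $\chi(f)=(2N)^{-1}\sum_{k\ne0}|\hat f(k)|^2/\varepsilon(k)$;
- $\sigma=Z$ and $f$ constant on the dimers $\{2x,2x+1\}$, with $\chi(f)=C\|f\|_2^2$.

Here $\varepsilon(k)\ge c\min(|k|,\rho k^2)$, where $\rho=\infty$ for $H$.

To check the hypotheses, flip the spins in one half of the ring. The crossing terms then take the form $-\sum C_i\otimes\overline{C_i}$, because $k_s(x,1-y)$ is positive semidefinite on a half ring. Reflection positivity shows that shifting the spins in one of the three quadratic forms cannot increase the partition function. Completing the square gives (2). For $Z$ the form has symbol $\hat J'(k)-\hat J'(\pi)\ge c(1+\cos k)$, and $\hat f$ contains the factor $1+e^{ik}$.

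## III. Trading long-range couplings for a field

*Lemma 1.*—Let $G$ be $H$ or $H_\rho$, and let $O=\sigma(f)+\text{const}$. Consider the inequality $G-uO\ge E(G)-\chi u^2$.

(i) If it holds for all real $u$, then $O^2\le C\chi[G-E(G)]+C\sqrt\chi\,\|f\|_2$.

(ii) If it holds for $u\ge0$, then a ground state satisfies $\log\langle e^{\lambda O}\rangle\le C\lambda^2\sqrt\chi\,\|f\|_2$ for $0\le\lambda\le1/\|f\|_\infty$.

*Proof.* Optimizing in $u$ gives $\langle O\rangle\le2\sqrt{\chi\langle G-E(G)\rangle}$ in every state. In case (i) the same holds for $-O$.

For (i) we use IMS localization. Take a partition $\sum_nF_n(O)^2=1$ into smooth functions with supports of length $b$. A Pauli term on $x,y$ changes $O$ by at most $2|f_x|+2|f_y|$. Hence

$$\Big\|\sum_nF_nGF_n-G\Big\|\le C\|f\|_2^2/b^2 .$$

On each normalized piece, $\langle O^2\rangle\le4\chi\langle G-E(G)\rangle+b^2$. Sum over the pieces and choose $b^2=\sqrt\chi\|f\|_2$.

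For (ii), the Hermitian part of $e^{\lambda O/2}Ge^{-\lambda O/2}$ differs from $G$ by at most $C\lambda^2\|f\|_2^2$. This bounds the excess energy of the ground state tilted by $e^{\lambda O/2}$. Thus $\partial_\lambda\log\langle e^{\lambda O}\rangle\le C\lambda\sqrt\chi\|f\|_2$, and we integrate. ∎

*Theorem 2.*—There is $a_0$ such that, for $a\ge a_0$ and all large even $N$, every ground state satisfies (1) with $\nu=1/2$.

*Proof.* Constants in this proof are absolute. Put $\gamma(k)=\hat J(k)/\hat J(0)$. We have $\hat J(0)\asymp1/a$. Summation by parts gives $|\gamma(k)|\le C/(a|k|)$, and positivity of $k_s$ gives $\gamma\ge-C/a$. Distances of order $\max(a,1/|k|)$ give $1-\gamma(k)\ge c\min(1,a|k|)$.

Apply Lemma 1(i) to $H/\hat J(0)$. The $X$ and $Y$ structure factors are at most $C(1-\gamma(k))^{-1/2}$ for $k\ne0$. Comparison with the energy of $|+\rangle^{\otimes N}$ gives

$$1-\frac Ca\le\langle M_1^2+M_2^2\rangle+\frac CN\sum_{k\ne0}\frac{|\gamma(k)|}{\sqrt{1-\gamma(k)}}\le\langle M_1^2+M_2^2\rangle+\frac{C\log a}a .\qquad∎$$

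For $\mathbf m\in\mathbb R^2$, put $R_i=M_i-m_i$ and $R^2=R_1^2+R_2^2$. The operator $W$ corresponds to $\mathbf m=(m,0)$. Other directions are obtained by a global rotation about $Z$.

*Lemma 2.*—Let $I$ be a union of at most two arcs, and let $\Lambda\le\rho\le N/4$. Let $K$ be the restriction to $I\times I$ of $\int se^{-as}k_s\,ds$, integrated over a subinterval of $(0,1/\rho]$. Then, for $G=H$ or $H_\rho$,

$$W^+\le C\frac{|I|}\rho\Big[(H-E+\rho^{-1/2})\log N+R^2\Big],\qquad W^-\le C\frac{|I|}{\rho^2}\big[G-E(G)+1\big].$$

*Proof.* We have $k_s(x,y)=\sum_ug(x-u)g(y-u)$, where $g(r)=\sqrt{1-e^{-2s}}\,e^{-sr}/(1-e^{-sN})$ for $0\le r<N$. Here $\|g\|_1\le Cs^{-1/2}$ and $\|g\|_2^2\le C(1+1/(sN))$. Each quadratic form is therefore a sum of squares, with profiles $f=1_Ig(\cdot-u)$.

For $X$ and $Y$, subtract the mean of $f$. The remainder has $\chi\le C\|f\|_1^2\log N$. By Lemma 1(i), each square is at most

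$$C\|f\|_1^2\big[(H-E)\log N+R^2\big]+C\|f\|_1\|f\|_2\log N .$$

For $Z$, averaging $f$ over dimers changes $Z(f)$ by at most $C\|f\|_\infty$, since $f$ has a bounded number of monotone pieces. Hence $Z(f)^2\le C\|f\|_2^2[G-E(G)+1]$.

Sum over $u$, using $\sum_u\|f\|_1=|I|\|g\|_1$ and $\sum_u\|f\|_2^2=|I|\|g\|_2^2$, and integrate over $s$. ∎

From here to the end of Sec. V we assume (1). It enters only through the next lemma.

*Lemma 3.*—There is a constant $m_0>0$ with the following properties.

(i) $H+R^2/2\ge E+c$ whenever $|\mathbf m|\le m_0$.

(ii) For $m_0\le m\le2$, the field model has $\mu\ge c$.

(iii) For such $m$ and an arc $B$ of $\ell$ sites, $\Lambda^{14}\le\ell\le\rho$, the ground state of $H_\rho$ satisfies

$$\Pr[X(B)\le\mu\ell/2]+\Pr[Y(B)\ge\mu\ell/8]\le\exp(-c\sqrt\ell/\log^2N).$$

*Proof.* Localize $\psi$ as in Lemma 1, first in $M_1$ and then in $M_2$, with $b=N^{-1/4}$. The pieces have centers $\mathbf m$. On average $\langle H-E+R^2\rangle=O(N^{-1/2})$ and $|\mathbf m|^2\ge\nu-o(1)$. After a rotation, one piece is a trial state with

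$$\mathbf m=(m_*,0),\qquad\sqrt\nu/2\le m_*\le2,\qquad\langle H-E+R^2\rangle=O(N^{-1/2}).$$

(i) The Hamiltonian $H'=H+\frac12(M_1^2+M_2^2-M_3^2)$ has couplings $J-N^{-2}\ge0$. Put $e(u)=E(H'-uM_1)-E$. Lemma 1 gives $M_3^2\le C(H-E+1)/N$, so $e(u)\ge-u^2/2-o(1)$. The trial state gives equality up to $o(1)$ at $u=m_*$.

Suppose that $e(0)\to0$ along a sequence of sizes. The Bernstein functions $e(0)-e(\sqrt s)$ lie between $0$ and $\sqrt s$, so a subsequence converges. The limit is at most $s/2$, with equality at zero and at a positive point. Concavity and analyticity force it to equal $s/2$ everywhere, contradicting the bound $\sqrt s$. Thus $e(0)\ge c$, which proves (i) for small $m_0$.

(ii) First take $m=m_*$. The trial state and Lemma 2 give $E(H_\rho)\le E+o(N/\rho)$. In the ground state of $H_\rho$ we have $\langle W^+\rangle\ge c(N/\rho)(\mu-m_*)^2$ and $\langle W^-\rangle\le CN/\rho^2$. Hence $\mu=m_*+o(1)$. The other values of $m$ follow because $\mu$ is nondecreasing and $\mu/h$ is nonincreasing in $h$.

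(iii) Join $B$ to the whole ring by $O(\log N)$ nested arcs whose lengths at most double. At length $\ell'$, the difference of consecutive averages has $|\hat f(k)|\le C\min(\ell'|k|,1/(\ell'|k|))$. Thus $\chi\le C(1+\ell'/\rho)$ and $\sqrt\chi\|f\|_2\le C\ell^{-1/2}$. By Lemma 1(ii), a deviation of size $c/\log N$ has probability at most $\exp(-c\sqrt\ell/\log^2N)$.

It remains to treat the whole ring. Lemma 1(ii) applies to $M_2$ and to $\mu-M_1$ with $\chi=C/(Nh)\le C$. For $M_2$, rotate the perturbed field, whose strength is $(h^2+u^2/N^2)^{1/2}$. For $\mu-M_1$, integrate $\mu(h')\ge\mu(h)h'/h$ when $u\le Nh$, and use $\|\mu-M_1\|\le2$ otherwise. Constant deviations therefore have probability at most $e^{-c\sqrt N}$. ∎

## IV. Diffusive world lines in the field model

### A. Networks and strands

Fix a time step $\delta=N^{-p}$, with $p$ a large constant, and let $n_0=\binom N2$. Consider $G=\sum J'_{xy}v_{xy}-\sum h_xX_x+\text{const}$.

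A *slot* is the product of the gates $1+2\delta J'_{xy}\Pi_{xy}$ in a fixed order. Before and after each of them we apply the *field gates* $1+\delta h_xP_x/n_0$ on all sites. A scalar gate $1-\delta\cdot\text{const}$ makes the slot equal to $1-\delta G+O(\delta^2N^2)$. Pair gates with zero coupling are omitted.

For $J',h\ge0$, expand each gate into its two terms. This gives the loop representation of Refs. [19–21]. An *open* pair gate is a *link*, where a world line jumps to the other site and reverses its direction in time. An open field gate is a *pin*, where a world line ends. World lines also end at boundary states $|+\rangle$.

We call the resulting curves *strands*. Closed strands have weight two and the others have weight one. Changing one gate changes the number of closed strands by at most one. Thus, given all other gates, the odds that a gate is open are within a factor two of its coefficient.

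Given the strands, the spins obey these rules:

- $Y$ is an independent fair sign on each strand. Thus $\langle Y_i\rangle=0$, and $\langle Y_iY_j\rangle$ is the probability that $i,j$ lie on one strand.
- $X$ is an independent fair sign on each closed strand, and $+1$ on the others.
- $Z$ is an independent fair sign on each strand, multiplied by the direction of travel.

The *length* of a piece of strand is its total vertical length. Its *duration* is the range of its time coordinate.

We explore a strand by following it and revealing the gates it meets. Suppose a region has fields at least $c/\rho$ and couplings at most $Cr^{-2}e^{-cr/\rho}$. There, pins appear at conditional rate at least $c/\rho$ per unit length. New links of range $r$ appear at rate at most $Cr^{-2}e^{-cr/\rho}$. Each link is crossed at most twice. Exponential moments show that, except with negligible probability, the exploration inside the region has

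$$\text{length}\le\Lambda\rho,\qquad\text{total range of jumps}\le\Lambda^2\rho. \tag{3}$$

### B. The square-root bound

The *reference network* is a long imaginary-time evolution with $H_\rho$ between states $|+\rangle^{\otimes N}$. In a central period of duration $N^2$ we use slots and delete the couplings of range greater than $\Lambda\rho$. The two outer periods are in continuous time and are taken sufficiently long.

*Lemma 4.*—Let $m_0\le m\le2$ and $\Lambda^{14}\le\rho\le N/4$. Except with negligible probability, every strand meeting the middle third of the central period has spatial diameter at most $2\Lambda^2\rho$ and duration at most $\Lambda^{10}\sqrt\rho$.

*Proof.* By (3), it suffices to show that pieces of length at most $\ell$ have duration at most $\Lambda^9\sqrt\ell$, for $\ell=\Lambda\rho$. This statement is trivial when $\ell\le\Lambda^{18}$. We pass from $\ell$ to $L=\Lambda^4\ell$ whenever $\Lambda^{14}\le\ell\le\rho$.

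There are at most $\log N$ steps. Each multiplies the failure probability by $N^C$ and adds a negligible term, so the total stays negligible. Each shrinks the period considered by $o(N^{3/2})$.

Put

$$q=\lceil\sqrt\ell/\Lambda^2\rceil\ge\Lambda^5,\qquad w=\Lambda^6\ell,\qquad D=\Lambda w/q\le\Lambda^9\sqrt\ell .$$

A *box* is an arc of $w$ sites, rounded to dimers, times an interval of duration $D$, rounded to slots. If $w\ge N$, the arc is the ring. A strand *crosses* a box if it joins its two time faces inside it.

*Step 1: a good event.* Let $\mathcal G$ be the induction hypothesis together with the following statements, for all slot boundaries, arcs $B$ of $\ell$ sites, and boxes.

(a) At least $\mu\ell/2$ points of $B$ lie on strands that are not closed.

(b) Any $3q$ strands cover at most $\mu\ell/8$ points of $B$.

(c) Fewer than $q$ strands cross the box.

(d) Each slot has at most $\Lambda$ open gates, and the central period has at most $N^4$. Along every piece of length at most $L$, the link ranges satisfy $\sum\min(r,\ell)\le\Lambda^5\ell$.

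We claim that $\mathcal G$ fails with negligible probability. Statement (d) follows from the conditional rates by exponential moments.

For the others, compare with the network in which time is continuous everywhere. A discrete configuration with $n_i$ open gates in slot $i$ has $\prod n_i!$ times the weight of the corresponding continuous configurations. The discrete mean of this product is at most two. With probability $1-o(1)$, a continuous configuration has no deleted link and no slot containing two events. Splitting according to the size of $\prod n_i!$ gives

$$\Pr_{\rm discrete}\le4\sqrt{\Pr_{\rm continuous}}$$

for events concerning strands at slot resolution. In continuous time we may use ground-state estimates.

If (a) fails, then $X(B)\le\mu\ell/2$ with conditional probability at least $1/2$. If (b) fails, then $Y(B)\ge\mu\ell/8$ with conditional probability at least $2^{-3q-1}$. Lemma 3(iii) handles both.

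If (c) fails, insert at most $2q$ pins to cut out $q$ crossings. The weights and the number of preimages of this map cost a factor $N^{Cq}$. The image has $q$ strands inside the box whose ends differ in time by at least $D/2$.

Now apply a $Z$ field $u$ in the box. It multiplies the weight of each strand by a hyperbolic cosine, which is at least $e^{uD/2}/2$ for these $q$ strands. By (2), it multiplies the continuous partition function by at most $2e^{Cu^2wD}$. With $u=cq/w$, the image therefore has probability at most $e^{-c\Lambda q}$. This proves the claim.

*Step 2: a long jump slows the strand.* Explore a strand up to a stopping time at length at most $L$. Condition on the history, and suppose that $\mathcal G$ has conditional probability at least $3/4$. We claim that, with conditional probability at least $c$, the next length $L$ stays within time distance $3\Lambda^9\sqrt\ell$.

Call a gate a *kick* if it is newly revealed to be open and takes the path from $x$ to $x+(\ell,2\ell]$. For small $c_1$, with probability at least $1/2$ the event $\mathcal G$ holds and no kick occurs in the next length $c_1\ell$. If the strand ends or closes within that length for half of this probability, the claim follows.

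Otherwise, consider the remaining configurations. By (d), the path traverses at least $c_1\ell/(2\delta)$ whole slots without meeting an open gate. Fix one such passage, at site $x$. By (a)–(d), there are at least $\mu\ell/4$ sites $y\in x+(\ell,2\ell]$ whose wire has no open gate in this slot and whose strand

- is not closed and is not the explored strand;
- crosses neither of the two boxes centered on $x$ that begin and end at the start of this slot;
- touches none of the at most $\Lambda^5$ links of range at least $\ell$ in the history.

Open the gate $(x,y)$. It had not been revealed, so the history is unchanged. The path now jumps to the strand of $y$ and follows it to its end.

The new gate is the first kick, so the new configuration determines the old one. Its weight is at least $c\delta/\ell^2$ times the old weight. There are at least $c\ell^2/\delta$ choices. The new configurations therefore have total conditional probability at least $c$.

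Before the kick, the induction hypothesis bounds the duration. After it, the path stays within time distance $D+\delta$ unless it leaves the arc of the boxes. Links from the history move it by at most $\Lambda^5\ell$. New links move it by more than $w/4$ within length $L$ with conditional probability at most $CL(\log N)/w=o(1)$. This proves the claim.

*Step 3: iteration.* Restart Step 2 whenever the time coordinate has moved by more than $3\Lambda^9\sqrt\ell$. By Doob's inequality, its assumption ever fails with probability at most $4\Pr[\mathcal G^c]$. Otherwise, $\Lambda$ restarts within length $L$ have probability at most $(1-c)^\Lambda$.

The duration of the piece is thus at most $C\Lambda^{10}\sqrt\ell\le\Lambda^9\sqrt L$, except with negligible probability. A union bound over starting points completes the induction. ∎

## V. Polylogarithmic entanglement in the ordered ground state

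### A. From short strands to a product form

Strands control only the correlations of $Y$. Stability upgrades this to control of every tensor entry.

*Lemma 5.*—Let $T$ be a nonnegative stable tensor with at most $N^C$ legs, divided into classes $L_1,L_2$. Suppose it is part of a closed strand network in which the two classes are contracted with separate real stable tensors. Suppose a strand joins $L_1$ to $L_2$ with negligible probability.

Attach a gate $1+\theta_iP$ with $\theta_i\ge N^{-C}$ to each leg of $T$. The entries of the resulting tensor equal $f(\alpha_1)g(\alpha_2)$, for positive $f,g$, up to a uniformly negligible relative error. Here $\alpha_i$ is the configuration on $L_i$.

*Proof.* Insert $e^{-sY}$ on the legs in $L_1$ and $e^{-tY}$ on those in $L_2$. The partition function $\mathcal Z(s,t)$ has no zeros for $\operatorname{Re}s,\operatorname{Re}t>0$.

For $t>0$, factoring in $e^{-2t}$ shows that $\mathcal Z(s,-t)/\mathcal Z(s,t)$ has modulus at most one. It is analytic in $e^{-2s}$ on the unit disc. For real $s,t$ we also have $|\mathcal Z(s,-t)|=|\mathcal Z(-s,t)|$, so the roles of the variables can be exchanged. For small positive $s,t$,

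$$1-\Big|\frac{\mathcal Z(s,-t)}{\mathcal Z(s,t)}\Big|=2st\sum_{i\in L_1,\,j\in L_2}\langle Y_iY_j\rangle+o(st).$$

The sum is at most a negligible number $\eta>0$.

By the Schwarz–Pick lemma, sending $s$ and then $t$ to infinity multiplies the left side by at most $C/(st)$. In that limit the insertions are projectors, and the two closing tensors cancel in modulus because they are real. Hence

$$1-|T(i\mathbf 1,-i\mathbf 1)/T(i\mathbf 1,i\mathbf 1)|\le C\eta .$$

For $z,w$ with entries in the upper half-plane, $|T(z,\bar w)|\le|T(z,w)|$. To see this, factor $T$ along the complex line through $w$ and $\bar w$. Take $z=xe^{i\theta}$ and $w=ye^{i\theta}$, with all entries of $x,y$ in $[N^{-C},N^C]$. Two more applications of Schwarz–Pick give

$$1-|T(z,\bar w)/T(z,w)|\le N^C\eta/\theta^2 .$$

Normalize the monomials of $T(x,y)$ to a probability distribution. Let $-\Gamma$ be the covariance of their degrees in $x$ and in $y$. The left side equals $2\theta^2\Gamma+O(N^C\theta^4)$. Choosing $\theta=\eta^{1/6}$ shows that $\Gamma$ is negligible.

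Now $-\Gamma$ is the sum of the mixed derivatives of $\log T(e^u,e^v)$ between the two classes. They all have the same sign, by the Rayleigh inequality, so each is negligible. Integration shows that $\log T(x,y)$ is a function of $x$ plus a function of $y$, up to a negligible error.

Finally, each entry of the tensor with the attached gates is such a value of $T(x,y)$, multiplied by one factor for each leg. ∎

### B. A network that almost disentangles the arc

Let $d(x)$ be the distance from $x$ to the nearer end of $A$, and put $\Theta=\Lambda^{12}$. Use the scales $\rho_j=2^j$ from $\rho_{j_0}\in[\Lambda^{14},2\Lambda^{14})$ to $\rho_{j_1}\in(N/8,N/4]$. Define

$$I_j=\{x:d(x)\le\Theta\rho_j\},\qquad\tau_j=\Theta\sqrt{\rho_j},\qquad\beta=\tau_{j_1},$$

with times rounded to slots. Let $K_j$ be the restriction to $I_j\times I_j$ of $\int se^{-as}k_s\,ds$ over $(1/(2\rho_j),1/\rho_j]$. For $j=j_1$ the lower limit is zero.

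Measure the depth $\tau$ from the output of the network. *Slab* $j$ is $\tau_{j-1}<\tau\le\tau_j$, where $\tau_{j_0-1}=0$. Its *core* is $d(x)\le\Theta\rho_j/2$. In slab $j$, start with $H+\sum_{i\ge j}W[K_i]$ and make three adjustments.

1. Delete the couplings of range greater than $\Lambda\rho_j$ that touch the core or join $A$ to its complement.
2. Set the field in the core equal to that of $H_{\rho_j}$.
3. Increase the field elsewhere by $N^{-3}$.

The first two changes are negligible. Indeed, if scale $i\ge j$ was not subtracted from a pair touching the core or crossing the cut, that pair has range at least $\Theta\rho_i/2$.

Write the resulting Hamiltonian as $H+\widetilde W(\tau)$. For complex $z$, let $U(z)$ be the product of the slots for $H-E+z\widetilde W(\tau)$. Each gate is affine in $z$, so $U(z)=\sum_kU_k(z-1)^k$ is a polynomial. We write $\|\cdot\|_*$ for the sum of the Schmidt coefficients across $A$.

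*Lemma 6.*—For $m_0\le m\le2$ and every vector $\phi$,

$$\|U_k\phi\|_*\le C\,N^{Ck}\,4^{|I_{j_0}|}\,\|U(1)\|\,\|\phi\| .$$

*Proof.* Close $U(1)$ with $|+\rangle$ at both ends. We first confine its strands.

Take a point $o$ on a slot boundary at the middle depth of slab $j$, with $d\le\Theta\rho_j/4$. Cut its wire. Form a tensor from the gates touching the rectangle around $o$ of half-width $3\Lambda^2\rho_j$ and half-duration $2\Lambda^{10}\sqrt{\rho_j}$. Let $L_1$ consist of the two cut ends and $L_2$ of the outer legs.

The same tensor occurs in the reference network for $\rho_j$. By Lemmas 4 and 5 it has product form up to a negligible relative error, with the last field gate on each leg serving as the attached gate.

Let $o'$ be an outer leg. Entrywise, $|Y|=X$. In the present network it follows that $\langle Y_oY_{o'}\rangle-\langle Y_o\rangle\langle Y_{o'}\rangle$ is at most a negligible multiple of $\langle X_oX_{o'}\rangle+\langle X_o\rangle\langle X_{o'}\rangle\le2$. Thus, except with negligible probability, no strand through any such $o$ leaves its tensor.

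Call an output leg *far* if its site lies outside $I_{j_0}$. A strand from the input cannot reach a far leg, since it would have to pass the middle of the last slab.

Next take a strand starting beside a gate that joins $A$ to its complement in slab $j$. It starts at $d\le\Lambda\rho_j+1$. By (3), it stays in $d\le\Theta\rho_j/8$ until it ends or reaches the middle of a neighboring slab, where it is confined. It too cannot reach a far leg.

Now divide the network into two tensors. The tensor $T_1$ contains the pair gates touching $A$, and $T_2$ contains the others. Split each wire joining them between two field gates. Keep the outputs in $I_{j_0}$ closed with $\langle+|$.

Apply Lemma 5 to each tensor, with its far legs as $L_1$. We obtain

$$T_1\simeq f_1(\alpha_1)\,g_1(\gamma),\qquad T_2\simeq f_2(\alpha_2)\,g_2(\gamma).$$

Here $\alpha_1,\alpha_2$ are the far outputs in $A$ and in its complement, and $\gamma$ collects the joining wires and the inputs. Regard $\phi$ as a function of $\gamma$, and let $|\phi|$ be its entrywise modulus. Positivity gives

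$$\sum_\gamma\|T_1(\cdot,\gamma)\|\,\|T_2(\cdot,\gamma)\|\,|\phi(\gamma)|\le C\,\big\|U(1)|\phi|\big\|. \tag{4}$$

The coefficient $U_k$ is a sum of at most $N^{Ck}$ networks with bounded coefficients, in each of which $k$ gates are replaced by Pauli products. Every nonscalar gate is entrywise at least the identity. All fields are at least $N^{-3}$, so each field gate $F$ satisfies $XF\le N^CF$ entrywise. Also $\langle0|,\langle1|\le\sqrt2\langle+|$ entrywise.

After fixing the outputs in $I_{j_0}$, each of these networks therefore splits into two tensors dominated entrywise by $T_1$ and $T_2$. The total loss is $N^{Ck}2^{|I_{j_0}|/2}$. Each value of $\gamma$ contributes a product vector. Apply (4) and sum over the fixed outputs. ∎

### C. Removing the field

The direction of the order is not fixed in $\psi$. We resolve it with the operators

$$F_{\mathbf m}=\frac{\sqrt N}\pi\,e^{-\sqrt NR_1^2}\,e^{-\sqrt NR_2^2},\qquad\int F_{\mathbf m}\,d^2m=1 .$$

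*Lemma 7.*—Let $U$ be a product of slots, of total duration $\beta'\le\Theta\sqrt N$, for $H-E+V(\tau)$. Assume that $V$ is a sum of terms on at most two sites, not necessarily Hermitian, whose norms sum to at most $\Theta^2$. Let $|\mathbf m|\le2$ and $0\le\kappa\le1$, and suppose that

$$H-E+\operatorname{Re}V(\tau)+\kappa R^2\ge-b(\tau).$$

Put $r^2=(\beta'+\sqrt N)/N$. If $\kappa\beta'r^2$ is below a small constant, then

$$\|UF_{\mathbf m}\|,\ \|UF_{\mathbf m}^\dagger\|\le C\sqrt N\,e^{\int b\,d\tau}.$$

The bound is uniform as $\delta\to0$.

*Proof.* Insert $e^{\delta\kappa R^2}e^{-\delta\kappa R^2}$ in every slot. Absorb the second factor into the slot and expand the first. The terms with $k$ insertions of $R_1^2$ or $R_2^2$ have total coefficient $(2\kappa\beta')^k/k!$.

Write each insertion as a Cauchy integral of $e^{\lambda R_i}$ over $|\lambda|=1/(r\sqrt k)$. This costs $(2r^2k)^k$. The moduli of the parameters sum to $u=\sqrt k/r$. Assume first that $u\le N$, and move all the exponentials to the right.

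Each slot is conjugated by a product operator $g^{\otimes N}$ with $g^{\pm1}=1+O(u/N)$. The unitary polar factor does not affect norms. The positive factor changes the Hermitian part of a Hermitian term only at second order. The product of the conjugated slots therefore has norm at most

$$C\exp\Big[\int b\,d\tau+C\beta'(u^2+u\Theta^2)/N\Big].$$

Reordering the exponentials into $e^{\lambda_2R_2}e^{\lambda_1R_1}$ costs $e^{Cu^2/N}$. Write $e^{\lambda_1R_1-\sqrt NR_1^2}$ as a Gaussian Fourier integral of $e^{i\xi R_1}$, and use

$$\|e^{\lambda_2R_2}e^{i\xi R_1}e^{-\lambda_2R_2}\|\le e^{Cu|\xi|/N}.$$

Completing the squares bounds the exponentials times $F_{\mathbf m}$ by $C\sqrt Ne^{Cu^2/\sqrt N}$. For $F_{\mathbf m}^\dagger$, exchange the two components.

Each term is thus at most $C\sqrt Ne^{\int b}(Cr^2k)^k$. If $u>N$, the same bound follows directly from $\|R_i\|\le3$. The sum over $k$ is dominated by a geometric series with ratio $C\kappa\beta'r^2$. ∎

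*Proof of Theorem 1.* We start from

$$\psi=\int e^{-\beta(H-E)}F_{\mathbf m}\psi\,d^2m .$$

The region $|\mathbf m|>2$ contributes negligibly, because $\|M_i\|\le1$.

For $|\mathbf m|\le m_0$, use Lemma 3(i) and Lemma 7 with $V=0$, $\kappa=1/2$, $\beta'=\Lambda$ and $\delta\to0$. They show that $\|F_{\mathbf m}\psi\|\le\|e^{-\Lambda(H-E)}F_{\mathbf m}^\dagger\|$ is negligible.

For each remaining $\mathbf m$, let $U_{\mathbf m}(z)$ be the network of Sec. V B with $m=|\mathbf m|$, rotated into the direction of $\mathbf m$. The rotation is a product unitary. Replacing $e^{-\beta(H-E)}$ by $U_{\mathbf m}(0)$ changes the integral by at most $N^{-2}$.

Put $t=\Theta^{-4}$ and let $|z-1|\le1+t$, so that $-t\le\operatorname{Re}z\le3$. Apply Lemma 2 to each $K_i$. The resulting multiples of $H-E$ have total coefficient $O(t\Theta\log^2N+\Theta/\rho_{j_0})=o(1)$. In slab $j$ we therefore have

$$H-E+\operatorname{Re}(z\widetilde W)+\kappa R^2\ge-C\big(t\Theta\rho_j^{-1/2}\log N+\Theta/\rho_j+N^{-2}\big),$$

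with $\kappa=Ct\Theta\log N$. The time integral of the right side is $-O(\Theta^2)$, and $\kappa\beta r^2=o(1)$. Lemma 7 gives

$$\|U_{\mathbf m}(z)F_{\mathbf m}\psi\|\le e^{C\Theta^2}\qquad(|z-1|\le1+t).$$

At $z=1$ the terms $W^+$ have the favorable sign, so $\|U_{\mathbf m}(1)\|\le e^{C\Theta^2}$ as well.

By Cauchy's estimate, the Taylor series about $z=1$ can be truncated at order $\Theta^7$ with negligible error at $z=0$. Apply Lemma 6 to the retained terms and integrate over $\mathbf m$. We obtain a vector $\psi'$ with

$$\|\psi-\psi'\|\le\frac1{2N},\qquad\|\psi'\|_*\le\exp(C\Theta^7\log N)=\exp\big(O(\log^{253}N)\big).$$

Keeping the largest $n$ Schmidt coefficients of $\psi'$ changes it by at most $\|\psi'\|_*/\sqrt n$. The choice $n=\lceil4N^2\|\psi'\|_*^2\rceil$ proves the rank bound.

The reduced state of $\psi$ then has weight at most $N^{-2}$ outside its largest $n$ eigenvalues. Hence $S_\alpha^A\le S_1^A\le\log n+\log2+1/N$ for $\alpha\ge1$. ∎

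## VI. Sub-volume-law entanglement without the order assumption

*Theorem 3.*—Fix $a\ge0$. For even $N$, every ground state of $H$ and every arc $A$ satisfy $S_1^A\le CN^{1/2}\log^{3/2}N$.

*Proof.* Let $\beta\ge3$, $\lambda=\log\beta$ and $Q=(1+X/\beta)^{\otimes N}$. Let $\hat n$ count the spins in state $1$, and put $T_s=Qe^{s\hat n}e^{-\beta H}Q$.

The polynomial of $e^{-\beta H}$ is stable and homogeneous. Let $F(u,v)$ be its logarithm at output variables $e^u$ and input variables $e^v$. Up to factors for individual legs, the entries of $T_s$ are $e^{F(u+s,v)}$ with $u,v\in\{\pm\lambda\}^N$.

Fix such a point $(u_0,v_0)$, and put $u_\pm=u_0\pm2\lambda$ and $v_\pm=v_0\pm2\lambda$. By the Rayleigh inequality,

$$F(u,v_-)+F(u_-,v)-F(u,v)-F(u_-,v_-)$$

is nonnegative and nondecreasing between these corners. By homogeneity, its maximum is

$$\Delta=F(u_0+4\lambda,v_0)+F(u_0-4\lambda,v_0)-2F(u_0,v_0).$$

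Hence there are positive vectors $f,g$ with $T_0\le fg^{\mathsf T}\le e^\Delta T_0$ entrywise.

Choose the diagonal entry that minimizes $\Delta$. The Cauchy–Schwarz inequality gives

$$e^\Delta\le\operatorname{Tr}T_{4\lambda}\operatorname{Tr}T_{-4\lambda}/(\operatorname{Tr}T_0)^2 .$$

We have $\|Q\|\le e^{N/\beta}$ and $\operatorname{Tr}T_0\ge\operatorname{Tr}e^{-\beta H}$. Equation (2) with a uniform $Z$ field therefore gives $\Delta\le CN\lambda^2/\beta$. Since $\operatorname{Tr}T_0\le\|f\|\|g\|\le e^\Delta\|T_0\|$, it follows that

$$\log\operatorname{Tr}e^{-\beta(H-E)}\le CN(\log\beta)^2/\beta .$$

We finish with the variational argument of Ref. [5]. The product of the reduced states on $A$ and its complement has entropy $2S_1^A$ and energy at most $E+C\log N$. Thus

$$2S_1^A\le C\beta\log N+CN(\log\beta)^2/\beta .$$

Take $\beta=3\sqrt{N\log N}$. ∎

## VII. Conclusion and outlook

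For the inverse-square rings studied here, easy-plane order forces polylogarithmic entanglement of every arc and a quasi-polynomial MPS approximation. The conversion of Ref. [22] then gives a deep Boltzmann machine of quasi-polynomial size. These conclusions are unconditional for $a\ge a_0$.

We have not proved the order (1) at $a=0$. For that model the unconditional result is Theorem 3. If the order holds as expected, the fit in Ref. [1] cannot describe the asymptotic entropy. Any superpolylogarithmic growth would require the order parameter to vanish along the same sizes.

Three questions remain. The first is to prove the order at $a=0$. The second is to reduce our large power of $\log N$ to the single logarithm of spin-wave theory. The third is whether one hidden layer of polynomial size suffices for this ground state, as the numerical results of Ref. [1] suggest.

## References

[1] D.-L. Deng, X. Li and S. Das Sarma, Phys. Rev. X **7**, 021021 (2017); arXiv:1701.04844.

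[2] M. B. Hastings, J. Stat. Mech. P08024 (2007).

[3] T. Kuwahara and K. Saito, Nat. Commun. **11**, 4478 (2020).

[4] D. Kim and T. Kuwahara, arXiv:2609.36113; arXiv:2611.26430.

[5] F. G. S. L. Brandão and M. Cramer, arXiv:1409.5946.

[6] S. J. Garratt and D. A. Abanin, arXiv:2604.14143.

[7] M. F. Maghrebi, Z.-X. Gong and A. V. Gorshkov, Phys. Rev. Lett. **119**, 023001 (2017).

[8] I. Frérot, P. Naldesi and T. Roscilde, Phys. Rev. B **95**, 245111 (2017).

[9] C. Rayudu and J. Takahashi, arXiv:2607.10765.

[10] S. Bravyi, D. Gosset, Y. Liu and B. Wong, arXiv:2607.14401.

[11] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[12] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, Adv. Appl. Math. **32**, 88 (2004).

[13] T. Asano, J. Phys. Soc. Jpn. **29**, 350 (1970); M. Suzuki and M. E. Fisher, J. Math. Phys. **12**, 235 (1971).

[14] B. Wong, S. Bravyi, D. Gosset and Y. Liu, arXiv:2602.03605.

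[15] P. Brändén, Adv. Math. **216**, 302 (2007).

[16] F. J. Dyson, E. H. Lieb and B. Simon, J. Stat. Phys. **18**, 335 (1978).

[17] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[18] T. Kennedy, E. H. Lieb and B. S. Shastry, J. Stat. Phys. **53**, 1019 (1988).

[19] B. Tóth, Lett. Math. Phys. **28**, 75 (1993).

[20] M. Aizenman and B. Nachtergaele, Commun. Math. Phys. **164**, 17 (1994).

[21] D. Ueltschi, J. Math. Phys. **54**, 083301 (2013).

[22] Y. Huang and J. E. Moore, arXiv:1701.06246.
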